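# The Adaptive LASSO Estimator under Collinearity: A Square-Root Law for Risk and Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian linear model with $k$ regressors, full column rank and known variance $\sigma^2$. If the parameter has at most $s\ge1$ non-zero components and the variance inflation factors are at most $V$, the adaptive LASSO estimator with least squares weights and an explicit tuning has prediction risk $O(\sigma^2s\sqrt V\log^2(ek))$. The bound holds in finite samples, with no condition on the size of the coefficients. By contrast, the worst-case risk of the LASSO is at least of order $\sigma^2\min(k,sV)$ under any tuning, for $2\le s\le k/2$.

Assuming the conjectured hardness of sparse principal component analysis with a negative spike, we then show that no polynomial-time estimator, sparse or not, improves the worst-case rate $\sigma^2\min(k,s\sqrt V)$ by a power of $k$. This conditional result applies when $s$ and $V$ are fixed powers of $k$ and $s\ge\min(\sqrt V,\sqrt k)$. In the same range and under the same assumption, it determines, up to $k^{o(1)}$, the smallest radius of an efficiently computable confidence ellipsoid for sparse parameters.

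## 1 Introduction

The LASSO of Tibshirani (1996) and the nonnegative garrote of Breiman (1995) are computable substitutes for best subset selection. If $s\ge1$ of the $k$ coefficients are non-zero, exhaustive search attains a prediction risk of order at most $\sigma^2s\log(ek)$ for every regressor matrix (Foster and George, 1994). The corresponding bound for the LASSO carries an additional factor, which can be as large as the condition number of $\mathbf X'\mathbf X$ (Bickel et al., 2009). That factor reflects the actual behaviour of the estimator (Zhang et al., 2017; Bellec, 2018).

Zou (2006) introduced the adaptive LASSO, a close relative of the garrote, and justified it by its pointwise oracle property. This property does not hold uniformly in the parameter (Leeb and Pötscher, 2008; Pötscher and Schneider, 2009), and in fixed dimension it forces confidence sets to be large (Pötscher, 2009). Amann (2018) and Amann and Schneider (2023) determined these sets for general regressor matrices of full column rank. Their starting point is a deterministic bound on the distance between the adaptive LASSO and the least squares estimator. Van de Geer et al. (2011) gave finite-sample bounds for weights computed from an initial LASSO and found them comparable to those for the thresholded LASSO. This leaves a basic question open: what do adaptive weights gain when the estimator is judged uniformly in the parameter, and can another computable estimator gain more?

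Most known computational lower bounds concern estimators whose output must be sparse (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). Those expressed through a restricted eigenvalue or condition number point to a linear dependence on it. For arbitrary estimators, Buhai et al. (2024) and Kelner et al. (2024) showed that about $s^2$ observations are needed if sparse principal component analysis with a negative spike is hard. Their instances have more regressors than observations, so there is no least squares estimator from which to compute weights.

In this paper we show that, under full column rank, the price of collinearity is the *square root* of the variance inflation factor. The table lists worst-case risks in units of $\sigma^2$, over $s$-sparse parameters and matrices with variance inflation factors at most $V$. Factors $k^{o(1)}$ are ignored.

| Estimator | Risk | Source |
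|---|---|---|
| Exhaustive search | $s$ | known |
| LASSO, any tuning | at least $\min(k,sV)$ | Proposition 6 |
| Adaptive LASSO, best tuning | $\min(k,s\sqrt V)$ | Theorem 4, Proposition 6 |
| Any polynomial-time estimator | at least $\min(k,s\sqrt V,s^2)$ | Theorem 10, under Assumption 8 |

The last row takes $s$ and $V$ to be fixed powers of $k$. It matches the preceding row when $s\ge\min(\sqrt V,\sqrt k)$. To our knowledge, both the square-root upper bound and the matching lower bound are new.

The square root has a simple origin. An irrelevant regressor enters the adaptive LASSO according to the product of its inner product with the residual and its least squares coefficient. The standard deviations of these two quantities have a product of order at most $\sigma^2\sqrt V$. A tuning parameter of about that size therefore controls the noise. Since the penalty is scale-free, each relevant regressor then costs about one tuning parameter, however large its coefficient is.

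Section 2 describes the setting. Section 3 contains the risk bounds, including an oracle inequality for parameters that are not sparse. Section 4 proves the computational lower bound. Confidence sets are treated in Section 5, and Section 6 concludes. An auxiliary result is given in the appendix.

## 2 Setting

### 2.1 Model assumptions

We assume the following throughout.

i. The model is $y=\mathbf X\beta+\varepsilon$, where $\mathbf X\in\mathbb R^{n\times k}$ is non-stochastic and has rank $k$.

ii. The error satisfies $\varepsilon\sim N(\mathbf 0,\sigma^2I_n)$ with known $\sigma^2>0$.

Convergence of $\mathbf X'\mathbf X/n$ is not required.

### 2.2 Definition of the adaptive LASSO estimator

Let $\hat\beta^{\rm LS}=(\mathbf X'\mathbf X)^{-1}\mathbf X'y$. Its components are almost surely non-zero. For tuning parameters $\lambda_j\ge0$, put

$$\hat\beta^{\rm A}=\arg\min_{b\in\mathbb R^k}\ \|y-\mathbf Xb\|^2+2\sum_{j=1}^k\lambda_j\frac{|b_j|}{|\hat\beta^{\rm LS}_j|}.$$

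### 2.3 Notation

The loss of $b$ is $D(b)=\|\mathbf X(b-\beta)\|^2$. The active set is $\mathcal A=\{j:\beta_j\ne0\}$, and $\|b\|_0$ is the number of non-zero components of $b$. We write $\ell=\log(ek)$ and $t=\sqrt{6\ell}$. The orthogonal projection onto the span of the columns indexed by $J$ is $P_J$, and $P=P_{\{1,\dots,k\}}$.

The variance inflation factors are

$$V_j=(\mathbf X'\mathbf X)_{jj}\,\big((\mathbf X'\mathbf X)^{-1}\big)_{jj},\qquad V(\mathbf X)=\max_jV_j .$$

The ratio of the largest to the smallest eigenvalue of $\mathbf X'\mathbf X$ is $\kappa(\mathbf X)$. We have $1\le V_j\le\kappa(\mathbf X)$. Hence an upper bound in terms of $V(\mathbf X)$, or a lower bound in terms of $\kappa(\mathbf X)$, applies to both measures of collinearity.

## 3 Risk of the adaptive LASSO estimator

We begin with the deterministic bound mentioned in the introduction. It is Lemma 1 of Amann (2018) and of Amann and Schneider (2023). Since it holds for each $y$, the tuning parameters may depend on the data.

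**Lemma 1.** The difference $z=\hat\beta^{\rm A}-\hat\beta^{\rm LS}$ satisfies $z_j(\mathbf X'\mathbf Xz)_j\le\lambda_j$ for all $j$. In particular, $\|\mathbf Xz\|^2\le\sum_j\lambda_j$.

Our aim is to replace the sum over all components by a sum over the active ones. The next lemma is a weighted form of the usual slow-rate inequality for the LASSO. The device of first projecting out part of the noise appears in Dalalyan et al. (2017).

**Lemma 2.** Let $\hat\beta$ minimize $\|y-\mathbf Xb\|^2+2\sum_jw_j|b_j|$, where the weights $w_j\ge0$ may be random. For $J\subseteq\{1,\dots,k\}$ put

$$\xi=P_J\varepsilon,\qquad \zeta=\mathbf X'(\varepsilon-\xi),\qquad U(b)=\|\mathbf X(b-\beta)-\xi\|^2 .$$

If $2|\zeta_j|\le w_j$ for all $j\notin J$, then

$$U(\hat\beta)\le U(b)+3\sum_jw_j|b_j|\qquad\text{for all }b\in\mathbb R^k .$$

**Proof.** Since $\zeta_j=0$ for $j\in J$, we have $2|\zeta'b|\le\sum_jw_j|b_j|$ for every $b$. Moreover, $y-\mathbf Xb=(\varepsilon-\xi)-(\mathbf X(b-\beta)-\xi)$. Up to a term not depending on $b$, the objective function therefore equals

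$$U(b)-2\zeta'b+2\sum_jw_j|b_j| .$$

This expression lies between $U(b)$ and $U(b)+3\sum_jw_j|b_j|$. Comparing its values at $\hat\beta$ and at $b$ gives the claim. ❑

**Lemma 3.** Let $J$ be non-stochastic, and let $E$ be the event that, for all $j$,

$$|\zeta_j|\le\sigma t\sqrt{(\mathbf X'\mathbf X)_{jj}}\qquad\text{and}\qquad|\hat\beta_j^{\rm LS}-\beta_j|\le\sigma t\sqrt{((\mathbf X'\mathbf X)^{-1})_{jj}} .$$

Then $\mathbb P(E^c)\le1/(10k^2)$. If the possibly random tuning parameters satisfy $\sum_j\lambda_j\le\Lambda$ for a constant $\Lambda$, then

$$\mathbb E\big[D(\hat\beta^{\rm A})\mathbb 1_{E^c}\big]\le\frac{\Lambda}{5k^2}+2\sigma^2 .$$

**Proof.** Each of the $2k$ variables is centred normal, and its bound is at least $t$ standard deviations. Thus $\mathbb P(E^c)\le2ke^{-t^2/2}=2e^{-3}k^{-2}\le1/(10k^2)$.

Lemma 1 gives $D(\hat\beta^{\rm A})\le2\Lambda+2\|P\varepsilon\|^2$. Since $\mathbb E\|P\varepsilon\|^4\le3\sigma^4k^2$, the second claim follows from the Cauchy–Schwarz inequality. ❑

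### 3.1 Sparse parameters

**Theorem 4.** *Suppose the tuning parameters are non-stochastic and $\lambda_j\ge12\sigma^2\ell\sqrt{V_j}$ for all $j$. Put $\Lambda=\sum_j\lambda_j$. Then, for every $\beta\in\mathbb R^k$,*

$$\mathbb E\,D(\hat\beta^{\rm A})\le\sum_{j\in\mathcal A}\lambda_j\Big(13+6\log\frac{\Lambda}{\lambda_j}\Big)+\frac{\Lambda}{5k^2}+2\sigma^2 .\tag{1}$$

*In particular, the uniform tuning $\lambda_j=12\sigma^2\ell\sqrt{V(\mathbf X)}$ gives*

$$\mathbb E\,D(\hat\beta^{\rm A})\le156\,\sigma^2\,(\|\beta\|_0+1)\sqrt{V(\mathbf X)}\,\ell^2 .\tag{2}$$

**Proof.** Take $J=\mathcal A$ and $w_j=\lambda_j/|\hat\beta_j^{\rm LS}|$, and work on the event $E$. For every $j$,

$$2|\zeta_j|\,|\hat\beta^{\rm LS}_j-\beta_j|\le2\sigma^2t^2\sqrt{V_j}\le\lambda_j .\tag{3}$$

For $j\notin\mathcal A$ this says $2|\zeta_j|\le w_j$, so Lemma 2 applies. We use it twice.

With $b=\beta$ and $T_j=|\beta_j|/|\hat\beta^{\rm LS}_j|$, it gives

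$$U(\hat\beta^{\rm A})\le\|\xi\|^2+3\sum_{j\in\mathcal A}\lambda_jT_j .$$

The ratios $T_j$ are not integrable, so a second bound is needed to truncate them. By (3),

$$U(\hat\beta^{\rm LS})=\|P\varepsilon-\xi\|^2=(P\varepsilon)'(\varepsilon-\xi)=\sum_j(\hat\beta^{\rm LS}_j-\beta_j)\zeta_j\le\Lambda/2 .$$

The choice $b=\hat\beta^{\rm LS}$ therefore gives $U(\hat\beta^{\rm A})\le7\Lambda/2$. Together, the two bounds imply

$$U(\hat\beta^{\rm A})\le\|\xi\|^2+3\sum_{j\in\mathcal A}\lambda_j\min\Big(T_j,\frac{2\Lambda}{\lambda_j}\Big).$$

Now $D(\hat\beta^{\rm A})\le2U(\hat\beta^{\rm A})+2\|\xi\|^2$ and $\mathbb E\|\xi\|^2=\sigma^2|\mathcal A|$. Lemma 13 in the appendix yields

$$\mathbb E\big[D(\hat\beta^{\rm A})\mathbb 1_E\big]\le4\sigma^2|\mathcal A|+6\sum_{j\in\mathcal A}\lambda_j\Big(2+\log\frac\Lambda{\lambda_j}\Big).$$

Since $\lambda_j\ge4\sigma^2$, adding the bound of Lemma 3 proves (1). Under uniform tuning with common value $\lambda$ we have $\Lambda=k\lambda$, and the right-hand side of (1) is at most $13\lambda\ell(|\mathcal A|+1)$. This proves (2). ❑

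**Remark.** The tuning in (2) is computed from $\mathbf X$ and $\sigma$ alone, without knowledge of the sparsity. No irrepresentable condition and no lower bound on the non-zero coefficients is used. For fixed $k$ and convergent $\mathbf X'\mathbf X/n$ with positive definite limit, every tuning with $\min_j\lambda_j\to\infty$ eventually satisfies the hypothesis of the theorem.

### 3.2 Arbitrary parameters

A parameter that is not sparse may still be well approximated by a small model. The usual benchmark for subset selection is then

$$R(\beta)=\sigma^2+\min_{b\in\mathbb R^k}\big\{D(b)+\sigma^2\ell\,\|b\|_0\big\}.$$

For this benchmark we keep the denominators of the weights away from zero, much as in Candès et al. (2008). Define

$$\hat\beta^{\rm T}=\arg\min_b\ \|y-\mathbf Xb\|^2+2\lambda\sum_j\frac{|b_j|}{\max(|\hat\beta^{\rm LS}_j|,\tau)} .$$

This is the adaptive LASSO estimator with the data-dependent componentwise tuning $\lambda_j=\lambda\min(1,|\hat\beta_j^{\rm LS}|/\tau)$.

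**Theorem 5.** *Suppose the eigenvalues of $\mathbf X'\mathbf X$ lie in $[L/\kappa,L]$. Let $\lambda=24\sigma^2\ell\sqrt\kappa$ and $\tau=\sigma\sqrt{24\ell\kappa/L}$. Then, for every $\beta\in\mathbb R^k$,*

$$\mathbb E\,D(\hat\beta^{\rm T})\le262\sqrt\kappa\,R(\beta)\qquad\text{and}\qquad\sigma^2\ell\;\mathbb E\|\hat\beta^{\rm T}\|_0\le23\sqrt\kappa\,R(\beta).$$

**Proof.** By rescaling we may take $\sigma=L=1$, so that $\lambda=4t^2\sqrt\kappa$ and $\tau=2t\sqrt\kappa$. Let $b$ attain the minimum in $R(\beta)$. Write $s=\|b\|_0$ and $R_0=D(b)+\ell s$, and note that $\|b-\beta\|^2\le\kappa D(b)$.

Take $J=\{j:|\beta_j|>t\sqrt\kappa\}$. Each $j\in J$ with $b_j=0$ contributes more than $t^2\kappa$ to $\|b-\beta\|^2$. Hence

$$|J|\le s+D(b)/t^2\le R_0/\ell .$$

The weights $w_j=\lambda/\max(|\hat\beta^{\rm LS}_j|,\tau)$ are at most $2t$. On $E$, every $j\notin J$ satisfies $|\hat\beta_j^{\rm LS}|\le\tau$, and therefore $w_j=2t\ge2|\zeta_j|$. Also on $E$,

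$$w_j|b_j|\le w_j|\hat\beta_j^{\rm LS}|+2t|\hat\beta_j^{\rm LS}-\beta_j|+2t|\beta_j-b_j|\le6t^2\sqrt\kappa+2t|\beta_j-b_j| .$$

Summing over the support of $b$ gives

$$\sum_jw_j|b_j|\le6t^2s\sqrt\kappa+2t\sqrt{s\kappa D(b)}\le\sqrt\kappa\,\big(7t^2s+D(b)\big)\le42\sqrt\kappa R_0 .$$

By Lemma 2, $U(\hat\beta^{\rm T})\le2D(b)+2\|\xi\|^2+126\sqrt\kappa R_0$ on $E$. As $\mathbb E\|\xi\|^2=|J|\le R_0$, we obtain

$$\mathbb E[U(\hat\beta^{\rm T})\mathbb 1_E]\le130\sqrt\kappa R_0,\qquad\mathbb E[D(\hat\beta^{\rm T})\mathbb 1_E]\le262\sqrt\kappa R_0 .$$

By Lemma 3 with $\Lambda=k\lambda$, and since $\ell\le k$, the complement of $E$ contributes at most $7\sqrt\kappa$. This proves the first inequality.

For the second, let $j\notin J$ and $\hat\beta_j^{\rm T}\ne0$. On $E$, the first-order condition says that the $j$-th component of

$$\mathbf X'(y-\mathbf X\hat\beta^{\rm T})=\zeta-\mathbf X'\big(\mathbf X(\hat\beta^{\rm T}-\beta)-\xi\big)$$

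has modulus $2t$. The $j$-th component of the last term thus has modulus at least $t$. That term has squared norm at most $U(\hat\beta^{\rm T})$, so $\|\hat\beta^{\rm T}\|_0\le|J|+U(\hat\beta^{\rm T})/t^2$ on $E$. Consequently,

$$\ell\,\mathbb E\|\hat\beta^{\rm T}\|_0\le R_0+\frac{130}6\sqrt\kappa R_0+\frac{\ell}{10k}\le23\sqrt\kappa\,(R_0+1).$$

❑

### 3.3 Comparison with the LASSO

For $\gamma\in[0,1]$ and non-stochastic $\omega_j\ge0$, let $\hat\beta_{\gamma,\lambda}$ be the estimator of Lemma 2 with weights $w_j=\lambda\omega_j/|\hat\beta_j^{\rm LS}|^\gamma$. The case $\gamma=0$ is the LASSO with an arbitrary scaling of the regressors, and $\gamma=1$ is the adaptive LASSO. The following example uses pairs of nearly collinear regressors, as do Zhang et al. (2017).

**Proposition 6.** *There is an absolute constant $c_0>0$ with the following property. For $2\le s\le k/2$ and $\kappa\ge1$ there is a matrix with $\kappa(\mathbf X)\le\kappa$ such that, for every $\gamma\in[0,1]$ and every $\omega$, some $\beta$ with $\|\beta\|_0\le s$ satisfies*

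$$\mathbb E\inf_{\lambda\ge0}D(\hat\beta_{\gamma,\lambda})\ge c_0\,\sigma^2\min\big(k,\ s\kappa^{1/(1+\gamma)}\big).$$

**Proof.** Let $\sigma=1$. Take $\mathbf X$ block diagonal with $\lfloor k/2\rfloor$ blocks, each having the columns $(1,\pm\kappa^{-1/2})'$. If $k$ is odd, add one orthogonal column of squared norm $2$. The eigenvalues of $\mathbf X'\mathbf X$ are $2$ and $2/\kappa$.

Within a block, denote the estimated coefficients by $b_\pm$, the noise by $(\varepsilon_1,\varepsilon_2)$ and the residual by $(r_1,r_2)$. Let $\bar w$ and $\bar\omega$ be the averages of the two values of $w_j$ and of $\omega_j$. The error of the fit is $\varepsilon-r$, and the least squares coefficients are $(y_1\pm\sqrt\kappa\,y_2)/2$. The first-order conditions give

$$|r_1|\le\bar w,\qquad\text{and}\qquad r_2=\sqrt\kappa\,\bar w\ \text{ if }b_+>0>b_- .\tag{4}$$

Put $M=\kappa^{1/(2+2\gamma)}\ge1$. Call the $\lfloor s/2\rfloor$ blocks with the largest $\bar\omega$ active, and give them the coefficients $(M\sqrt\kappa,-M\sqrt\kappa)$. Their mean is then $(0,2M)'$. All other coefficients are zero, and there are at least $k/8$ inactive blocks. Define two counts:

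- $N_1$ is the number of active blocks with $|\varepsilon_1|\le1$ and $-1\le\varepsilon_2\le0$.
- $N_2$ is the number of inactive blocks with $2\le|\varepsilon_1|\le3$ and $|\varepsilon_2|\ge5$.

Suppose first that $\lambda\bar\omega>\kappa^{\gamma/2}$ in every active block. In a block counted by $N_1$, the least squares coefficients have modulus at most $2M\sqrt\kappa$. Hence $\bar w\ge M^{-\gamma}/2$. If $b_+>0>b_-$, then (4) gives $r_2\ge M/2$, and the loss in the block is at least $M^2/4$. Otherwise $b_+-b_-\le|b_++b_-|$. The fit $(f_1,f_2)$ then satisfies $f_2\le|f_1|$, and its squared distance from $(0,2M)$ is at least $2M^2$. The total loss is thus at least $M^2N_1/4$.

In the remaining case, $\lambda\bar\omega\le\kappa^{\gamma/2}$ in every inactive block. In a block counted by $N_2$, the least squares coefficients have modulus at least $\sqrt\kappa$. Hence $|r_1|\le\bar w\le1$, and the total loss is at least $N_2$.

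Therefore $\inf_\lambda D(\hat\beta_{\gamma,\lambda})\ge\min(M^2N_1/4,N_2)$. The two counts are independent binomial variables whose success probabilities are positive absolute constants. By the Paley–Zygmund inequality, both exceed half their means with probability bounded away from zero. ❑

The choice $\lambda=0$ has risk $\sigma^2k$. Theorem 4 and Proposition 6 thus show, without any computational assumption, that the best-tuned adaptive LASSO has worst-case risk $\sigma^2\min(k,s\sqrt V)$ up to logarithmic factors. No weight exponent $\gamma<1$ achieves the square root.

## 4 A lower bound for polynomial-time estimators

Estimators in this section may be randomized, and their output need not be sparse. We ignore rounding: for tests and estimators alike, arithmetic operations, square roots, comparisons and draws of uniform or normal variables have unit cost. An estimator is *polynomial-time* if its cost is bounded by a polynomial in $n$ and $k$.

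If $V(\mathbf X)$ is at most a power of $k$, the estimator in (2) can be computed in polynomial time up to an error $\sigma$ in the norm $\|\mathbf X\cdot\|$. Indeed, after normalizing the columns, the condition number is at most $k^2V(\mathbf X)$. Proximal gradient descent started at $\hat\beta^{\rm LS}$ converges linearly at the corresponding rate, and Lemma 1 bounds its initial error.

### 4.1 The testing problem

**Definition 7.** Let $q\in\mathbb N$ and $d=q^2$. In the *negative spike problem* one observes independent vectors in $\mathbb R^{1+d}$. Under the null hypothesis they are $N(\mathbf 0,I)$. Under the alternative, a vector $v$ is drawn once, uniformly among the elements of $\{0,\pm1\}^d$ with $q$ non-zero components. Given $v$, the observations have the law

$$N\Big(\mathbf 0,\ I-\frac{uu'}{q+2}\Big),\qquad u=(-1,v')' .$$

**Assumption 8.** For no $\delta\in(0,1)$ is there a test that runs in time polynomial in $q$, uses $\lfloor q^{2-\delta}\rfloor$ observations, and has both error probabilities tending to zero as $q\to\infty$.

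This is an unproved conjecture. It is a special case of Assumption 1.4 in Buhai et al. (2024), with the spike strength used in their reduction. They support it by lower bounds for low-degree polynomials and statistical query algorithms. Kelner et al. (2024) give independent evidence of a similar kind.

### 4.2 Reduction to a model of full rank

Regressing the first coordinate on the others produces a sparse linear model (Bresler et al., 2018; Buhai et al., 2024; Kelner et al., 2024), but its regressor matrix has a kernel. Appending a multiple of the identity removes the kernel. The difficulty is that the new rows need responses, and these are direct noisy measurements of the unknown $v$. We obtain them from a second sample by regressing in the opposite direction.

Let $q\ge3$, $m\le d$ and $h=\lceil\log q\rceil$. Arrange $2m$ observations as the rows of two matrices $(g,G)$ and $(\tilde g,\tilde G)$, where $g,\tilde g\in\mathbb R^m$ hold the first coordinates. Draw independent $z\sim N(\mathbf 0,I_m/2)$ and $\tilde z\sim N(\mathbf 0,I_d)$, and put

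$$\nu=\frac{2\|\tilde g\|}{(q+1)h},\qquad B=\begin{pmatrix}G\\ \nu I_d\end{pmatrix},\qquad Y=\begin{pmatrix}g+z\\[2pt] \dfrac{\tilde G'\tilde g}{h\|\tilde g\|}+\sqrt{1-h^{-2}}\,\tilde z\end{pmatrix},\qquad y^\circ=g-2z .$$

The estimator will receive $B$ and $Y$. The vector $y^\circ$ is withheld and serves to check its answer.

**Lemma 9.** Let $q,m\to\infty$ with $m\le q^2$. Under the null hypothesis, $y^\circ\sim N(\mathbf 0,3I_m)$ is independent of $(B,Y)$. Under the alternative the following hold.

(a) The law of $(B,v,Y)$ is within total variation distance $O(h^{-2})$ of the law of $(B,v,Bv/2+e)$, where $e\sim N(\mathbf 0,I_{m+d})$ is independent of $(B,v)$.

(b) Except with probability $O(e^{-c_1m})$, where $c_1>0$ is absolute, the eigenvalues of $B'B$ lie in
$$\Big[\frac{m}{(q+1)^2h^2},\ 10q^2\Big].$$

(c) With $\mu=Gv/2$, we have $\|\mu\|^2/m\to1/2$, $\mu'y^\circ/m\to1/2$ and $\|y^\circ\|^2/m\to3$ in probability.

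**Proof.** Under the null hypothesis, $g+z$ and $g-2z$ are uncorrelated and jointly normal. They are also independent of $(G,\tilde g,\tilde G,\tilde z)$. This gives the first statement.

Under the alternative, $\|u\|^2=q+1$, so the inverse covariance matrix of an observation is $I+uu'$. Conditioning the first coordinate on the others gives

$$g=Gv/2+e_0,\qquad e_0\sim N(\mathbf 0,I_m/2)\text{ independent of }(G,v).\tag{5}$$

Given $(G,v)$, the upper part of $Y$ therefore has the law $N(Gv/2,I_m)$.

We now condition in the other direction. Given $(\tilde g,v)$, the rows of $\tilde G$ are independent and normal, with means $\tilde g_iv/(q+1)$ and covariance matrix $(I+vv')^{-1}=I-vv'/(q+1)$. Hence the lower part of $Y$ has the conditional law

$$N\Big(\frac{\nu v}2,\ I-\frac{vv'}{(q+1)h^2}\Big).$$

The two parts are independent given $(G,\tilde g,v)$. The conditional law of $Y$ thus differs from $N(Bv/2,I)$ only in the variance along one direction, and that variance lies in $[1-h^{-2},1]$. This proves (a).

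Given $v$, the rows of $G$ have covariance matrix $I-vv'/(q+2)\preceq I$. A standard normal $m\times d$ matrix has operator norm at most $\sqrt m+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\|G\|\le3q$ except with probability $e^{-q^2/2}$.

The entries of $\tilde g$ are independent with variance $(q+1)/(q+2)$. Hence $m/4\le\|\tilde g\|^2\le2m$ except with probability exponentially small in $m$. On that event, $m/((q+1)h)^2\le\nu^2\le8$. Since $B'B=G'G+\nu^2I$, claim (b) follows.

Finally, the entries of $\mu$ are independent centred normal variables with variance $q/(2q+4)$. By (5), $y^\circ=\mu+e_0-2z$ is a sum of independent vectors. Claim (c) follows from the law of large numbers. ❑

**Theorem 10.** *Suppose Assumption 8 holds. Fix $a\in(0,1)$ and $c>0$, and put*

$$\psi=\min\Big(1,\ a+\frac c2,\ 2a\Big).$$

*Then every polynomial-time estimator $\tilde\beta$ satisfies, for every $\eta>0$,*

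$$\liminf_{k\to\infty}\ \inf_{\substack{\mathbf X\in\mathbb R^{2k\times k}\\ \kappa(\mathbf X)\le k^c}}\ \inf_{\|\beta\|_0\le k^a}\mathbb P\big(D(\tilde\beta)\le\sigma^2k^{\psi-\eta}\big)=0 .$$

*In particular, its worst-case risk over this class is not $O(\sigma^2k^{\psi-\eta})$ for any $\eta>0$.*

**Proof.** Let $\sigma=1$, and suppose that the double infimum is at least $p>0$ for all large $k$. We construct a test that contradicts Assumption 8.

*Choice of parameters.* We have $\psi-a=\min(1-a,c/2,a)>0$. Choose rational numbers $\rho\in(0,\psi-a)$, $a'\in(\rho,a)$ and $\delta\in(0,1)$ such that

$$(2+\delta)\rho<c,\qquad a'+(1-\delta)\rho>\psi-\eta .$$

This is possible by taking $\rho$ close to $\psi-a$, then $a'$ close to $a$, and then $\delta$ small. Given $q$, put

$$k=\lceil q^{1/\rho}\rceil,\qquad r=\lfloor k^{a'}/q\rfloor,\qquad m=\lfloor q^{2-\delta}\rfloor .$$

Then $q=k^{\rho+o(1)}$ and $rm=k^{a'+(1-\delta)\rho+o(1)}$. For large $q$ we therefore have $r\ge1$ and

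$$rq\le k^a,\qquad rd\le k,\qquad\frac{10q^2(q+1)^2h^2}{m}\le k^c,\qquad \epsilon_q^2:=\frac{k^{\psi-\eta}}{rm}\to0 .\tag{6}$$

*One round of the test.* Form $(B,Y,y^\circ)$ from $2m$ observations. Independently, simulate $r-1$ further blocks from the law of $(B,v,Bv/2+e)$ in Lemma 9(a). Insert the observed block among them at a uniformly random position $i$.

Let $\mathbf X$ be block diagonal, with these $r$ blocks and an identity block of size $k-rd$. Append $k-rm$ zero rows, so that $\mathbf X$ has $2k$ rows. Stack the responses of the $r$ blocks, and assign independent standard normal responses to all other rows.

Run the estimator, and let $\hat\mu$ be $G$ times the $i$-th block of its output. The round rejects the null hypothesis if

$$\hat\mu'y^\circ>\tfrac12\sqrt m\,\|\hat\mu\| .\tag{7}$$

*Under the null hypothesis.* By Lemma 9, $y^\circ\sim N(\mathbf 0,3I_m)$ is independent of $\hat\mu$. The round rejects with probability at most $e^{-m/24}$. No property of the estimator is used here.

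*Under the alternative.* First replace the observed response $Y$ by $Bv/2+e$. The $r$ blocks are then independent and identically distributed. Conditionally on $(\mathbf X,\beta)$, the data follow the model of Section 2 exactly, with $\|\beta\|_0=rq\le k^a$. Moreover, $i$ is independent of $(\mathbf X,\beta,\tilde\beta)$.

The interval in Lemma 9(b) contains $1$, and $r$ is polynomial in $q$. A union bound and (6) therefore give $\kappa(\mathbf X)\le k^c$ with probability $1-o(1)$. Hence $D(\tilde\beta)\le k^{\psi-\eta}$ with probability at least $p-o(1)$.

On that event, the average loss of the $r$ blocks is at most $\epsilon_q^2m$. The loss of block $i$ is at least $\|\hat\mu-\mu\|^2$. Markov's inequality, applied to the random index $i$, gives

$$\mathbb P\big(\|\hat\mu-\mu\|^2\le\epsilon_qm\big)\ge p-o(1).\tag{8}$$

The event in (8) depends on the observed block only through $(B,v)$ and its response. By Lemma 9(a), inequality (8) also holds with the actual response $Y$.

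By Lemma 9(c), on this event and outside a set of probability $o(1)$,

$$\hat\mu'y^\circ=\big(\tfrac12+o(1)\big)m,\qquad\|\hat\mu\|=\big(2^{-1/2}+o(1)\big)\sqrt m .$$

Then (7) holds. For large $q$, the round thus rejects with probability at least $p/2$.

*Repetition.* Perform $h$ rounds on disjoint groups of observations, and reject if at least one round rejects. Before each round, apply a fresh uniformly random permutation and fresh random sign changes to the last $d$ coordinates. This preserves the null hypothesis. Under the alternative it makes the vectors $v$ of the different rounds independent and uniform, so the rounds are independent.

The two error probabilities are at most $he^{-m/24}$ and $(1-p/2)^h$, and both tend to zero. For large $q$ the test uses $2mh\le q^{2-\delta/2}$ observations, and it runs in time polynomial in $q$. This contradicts Assumption 8.

The statement about the risk follows from Markov's inequality and the first statement with $\eta/2$ in place of $\eta$. ❑

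## 5 Confidence sets

### 5.1 Validity over sparse parameters

For a centre $\tilde\beta$ and $x\ge0$, consider the ellipsoid

$$\mathcal E(\tilde\beta,x)=\{b\in\mathbb R^k:\|\mathbf X(\tilde\beta-b)\|^2\le\sigma^2x\}.$$

Let $\mathcal C_k(a,c)$ be the set of pairs $(\mathbf X,\beta)$ with $k$ regressors, $V(\mathbf X)\le k^c$ and $\|\beta\|_0\le k^a$. The next result is a 0–1 law in the spirit of Theorem 22 in Amann (2018). Here the negative part applies to every efficiently computable centre.

**Theorem 11.** *Fix $a\in(0,1)$, $c>0$ and $\eta>0$, and put $\varphi=\min(1,a+c/2)$. Tune $\hat\beta^{\rm A}$ as in (2) if $\varphi<1$, and with $\lambda_j=0$ otherwise. Then*

$$\lim_{k\to\infty}\ \inf_{\mathcal C_k(a,c)}\mathbb P\big(\beta\in\mathcal E(\hat\beta^{\rm A},k^{\varphi+\eta})\big)=1 .$$

*Suppose in addition that Assumption 8 holds, and that $c\le2a$ or $a\ge1/2$. Then every polynomial-time estimator $\tilde\beta$ satisfies*

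$$\liminf_{k\to\infty}\ \inf_{\mathcal C_k(a,c)}\mathbb P\big(\beta\in\mathcal E(\tilde\beta,k^{\varphi-\eta})\big)=0 .$$

**Proof.** By (2), or by $\mathbb E\,D(\hat\beta^{\rm LS})=\sigma^2k$, the risk of $\hat\beta^{\rm A}$ is $O(\sigma^2k^\varphi\ell^2)$ uniformly over the class. Markov's inequality gives the first claim.

If $c\le2a$ or $a\ge1/2$, then $\psi=\varphi$. Since $V(\mathbf X)\le\kappa(\mathbf X)$, the second claim follows from Theorem 10. ❑

**Remark.** Under the conditions of the second part, a data-dependent radius does not help. Suppose $\mathcal E(\tilde\beta,\hat x)$ had coverage at least $1-\alpha>0$ and $\mathbb E\hat x\le k^{\varphi-\eta}$ throughout the class, for all large $k$. By Markov's inequality, $\mathcal E(\tilde\beta,k^{\varphi-\eta/2})$ would then have coverage at least $1-\alpha-o(1)$, contrary to the theorem.

### 5.2 Validity over all parameters

Coverage on all of $\mathbb R^k$ can be obtained by estimating the loss from independent data, as in Robins and van der Vaart (2006) and Nickl and van de Geer (2013). We create such data by the standard device of adding and subtracting noise (Nemirovski, 2000).

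Draw $z\sim N(\mathbf 0,\sigma^2I_n)$ independently of $y$. Let $\hat\beta^+$ be the estimator in (2), computed from $y+z$ with $2\sigma^2$ in place of $\sigma^2$. For $\alpha\in(0,1)$ put

$$Q=\frac{\|P(y-z)-\mathbf X\hat\beta^+\|^2}{2\sigma^2},\qquad\hat x=4\Big(|Q-k|+\sqrt{\frac{2k}\alpha}+\frac2\alpha\Big).$$

**Proposition 12.** *For every $\beta\in\mathbb R^k$, the set $\mathcal E(\hat\beta^+,\hat x)$ covers $\beta$ with probability at least $1-\alpha$. Moreover, with a constant $C_\alpha$ depending only on $\alpha$,*

$$\mathbb E\,\hat x\le C_\alpha\Big((\|\beta\|_0+1)\sqrt{V(\mathbf X)}\,\ell^2+\sqrt k\Big).$$

**Proof.** The vectors $y+z$ and $y-z$ are independent. Given the first, $Q$ is noncentral chi-square with $k$ degrees of freedom and noncentrality $\Delta=D(\hat\beta^+)/(2\sigma^2)$. Its mean is $k+\Delta$ and its variance is $2k+4\Delta$. By Chebyshev's inequality, with probability at least $1-\alpha$,

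$$\Delta\le|Q-k|+\sqrt{(2k+4\Delta)/\alpha}\le|Q-k|+\sqrt{2k/\alpha}+\Delta/2+2/\alpha .$$

This implies $D(\hat\beta^+)\le\sigma^2\hat x$.

For the size, note that $\mathbb E|Q-k|\le\mathbb E[\Delta+\sqrt{2k+4\Delta}]\le2\,\mathbb E\Delta+\sqrt{2k}+1$. Inequality (2) bounds $\mathbb E\Delta$. ❑

**Remark.** The least squares ellipsoid has $x$ of order $k$. The set above is therefore of smaller order whenever $(\|\beta\|_0+1)\sqrt{V(\mathbf X)}\,\ell^2=o(k)$. This is compatible with Pötscher (2009), where $k$ is fixed. The term $\sqrt k$ is the familiar cost of validity on all of $\mathbb R^k$ (Li, 1989).

## 6 Conclusion

Least squares weights give the adaptive LASSO a benefit that is uniform in the parameter. In the Gaussian model of full column rank, they reduce the worst-case cost of collinearity from $V$ to $\sqrt V$, up to logarithmic factors. With truncated weights, the square root of the condition number also bounds the cost for parameters that are not sparse. These statements are unconditional and hold in finite samples.

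Optimality among all polynomial-time estimators is conditional on Assumption 8. We have established it up to factors $k^{o(1)}$, for polynomially growing $s$ and $V$ with $s\ge\min(\sqrt V,\sqrt k)$. For smaller $s$, our bounds leave a gap between $s^2$ and $\min(k,s\sqrt V)$. The optimal logarithmic factors also remain open.

## A Appendix

**Lemma 13.** Let $Z\sim N(0,1)$, $\theta\in\mathbb R$ and $M\ge2$. Then

$$\mathbb E\min\Big(\frac{|\theta|}{|\theta+Z|},M\Big)\le2+\log\frac M2 .$$

**Proof.** Let $\phi$ be the standard normal density, and let $x\ge2$. The ratio exceeds $x$ only if $Z$ lies in an interval of length $2|\theta|/x$ on which $|Z|\ge|\theta|/2$. This has probability at most

$$\frac{2|\theta|}x\,\phi(\theta/2)\le\frac{4\phi(1)}x\le\frac1x .$$

Integrate this bound over $[2,M]$, and the trivial bound $1$ over $[0,2]$. ❑
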